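# A Translation Proof of the Weak Law of Large Numbers for Rare Events

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the empirical distribution of independent trials from a positive law $p$ on a finite set, conditioned to lie in a closed convex set $\Lambda$ of positive laws, converges in probability to the point of $\Lambda$ with least entropy relative to $p$. The limit runs over sample sizes for which the conditioning event is possible, and the minimizer must lie in the affine hull of the rational points of $\Lambda$. This condition is automatic when $\Lambda$ has an interior point, and we show that it is necessary. The proof uses one translation of lattice points, and neither counts those points nor estimates the probability of the conditioning event.

---

Minimizing relative entropy is a standard way to revise a distribution in the light of a constraint. Its frequency justification is a law of large numbers: samples that happen to satisfy the constraint tend to look like the minimizer. Jaynes [1968] gave a counting argument in this direction, Vasicek [1980] proved such a law for prescribed averages, and Brown and Smith [1986] stated it for every closed convex constraint on a finite set of outcomes.

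The conditional probability in question is a ratio of two exponentially small numbers. The proofs known to us estimate the two numbers separately and then compare exponents. We show that neither estimate is needed. Near any point other than the minimizer, one translation carries all the admissible empirical distributions to admissible ones that are exponentially more probable. The original ones therefore carry almost none of the conditional probability.

## 1. Relative Entropy Minimization and Rational Points

Let $S$ be the set of probability vectors $q=(q_0,\dots,q_m)$ with positive entries, and let $\bar S$ be its closure. Fix $p\in S$. The relative entropy

$$I(q,p)=\sum_{i=0}^m q_i\ln (q_i/p_i),\qquad 0\ln 0=0,$$

is continuous and strictly convex in $q\in\bar S$. Its derivative at $w\in S$ in the direction $u-w$, for $u\in\bar S$, is

$$J(u,w)=\sum_{i=0}^m (u_i-w_i)\ln (w_i/p_i),$$

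which is continuous on $\bar S\times S$.

Throughout, $\Lambda\subseteq S$ is convex and $\nu^*\in\Lambda$ minimizes $I(\cdot,p)$ over $\Lambda$. Brown and Smith also take $\Lambda$ closed and $p\notin\Lambda$. Closedness ensures that $\nu^*$ exists, and we have no other use for either assumption.

Let $V^n$ be the vector of relative frequencies in $n$ independent trials with law $p$. Since $V^n$ has rational coordinates, the event $V^n\in\Lambda$ depends only on the rational points of $\Lambda$. We suppose that there is at least one, as otherwise the event is always empty, and write

$$A=\text{the affine hull of the rational points of }\Lambda .$$

If $\Lambda$ has an interior point relative to $S$, then $A$ is the whole hyperplane $\sum_i q_i=1$, and so $\nu^*\in A$.

The condition $\nu^*\in A$ is missing from the statement of Brown and Smith, but their proof relies on it. In their Lemma 2 they take for granted that possible values of $V^n$ in $\Lambda$ come arbitrarily close to $\nu^*$, which forces $\nu^*$ into the closed set $A$. Without the condition their statement is false, as an example below shows. We prove it in every case in which it is true.

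Beyond the multinomial formula and elementary analysis, we use one standard fact: a convex subset of Euclidean space has the same closure as its relative interior, that is, its interior within its affine hull (Rockafellar [1970], Theorem 6.3).

## 2. The Correspondence Property by Translation

Brown and Smith argue from the estimate of Sanov [1961] for $P(V^n=u)$, which they derive from Stirling's formula. The shortest proofs we know replace that formula by the elementary bounds of the method of types. They finish either by strict convexity and compactness (Dembo and Zeitouni [1998], Section 3.3; Grendár [2004], Section 2) or by the Pythagorean and Pinsker inequalities (Cover and Thomas [2006], Section 11.6). Other arguments use an information identity (Csiszár [1984]; see also Balsubramani [2026]) or a change of measure with a local central limit theorem (Grünwald [2008]). All of them need a lower bound for $P(V^n\in\Lambda)$ with the correct exponent.

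Our model is instead the proof by Bernoulli [1713] of the unconditional law, which compares a block of binomial terms, term by term, with a block nearer the mode. Grendár [2004, Section 11.4] also compares two multinomial terms directly, in order to treat isolated rational minimizers. We have not found the translation argument of Lemma 2 in the literature on convex constraints.

The first lemma is a rewriting of the familiar inequality with which the method of types begins (Cover and Thomas [2006], Section 11.1).

**Lemma 1:** If $u,w\in S$ and $nu$, $nw$ are integer vectors, then

$$P(V^n=u)\le e^{-nJ(u,w)}\,P(V^n=w).$$

**Proof:** For positive integers $a,b$ we have $b!/a!\le b^{\,b-a}$. Indeed, the left side is either a product of $b-a$ factors at most $b$, or the reciprocal of a product of $a-b$ factors greater than $b$. Hence

$$\frac{P(V^n=u)}{P(V^n=w)}=\prod_i\frac{(nw_i)!}{(nu_i)!}\,p_i^{\,n(u_i-w_i)}\le\prod_i\Big(\frac{nw_i}{p_i}\Big)^{n(w_i-u_i)}=e^{-nJ(u,w)},$$

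where the powers of $n$ cancel because $\sum_i(w_i-u_i)=0$. ■

**Lemma 2:** Suppose $\Lambda\subseteq A$, and let $v\ne\nu^*$ lie in the closure of $\Lambda$. Then there are an open neighborhood $U$ of $v$ and a constant $c>0$ such that, for all large $n$,

$$P(V^n\in U\cap\Lambda)\le e^{-cn}\,P(V^n\in\Lambda).$$

**Proof:** On the segment from $\nu^*$ to $v$, the function $I(\cdot,p)$ is strictly convex and is smallest at $\nu^*$. Its derivative toward $v$ is therefore positive at the midpoint $r\in S$, that is, $J(v,r)>0$. Move $r$ slightly so that it lies in the relative interior of $\Lambda$ and this inequality persists. Fix $c$ with $0<c<J(v,r)$.

Since $A$ is spanned by rational points, its space of directions has a basis of integer vectors. Round the coordinates of $r-v$ in this basis down to multiples of $1/n$. This gives vectors $d_n\to r-v$, parallel to $A$, with $nd_n$ integer.

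As $u\to v$ in $\Lambda$ and $n\to\infty$, the point $u+d_n$ stays in $A$ and tends to $r$. So $v$ has an open neighborhood $U$ such that, for all large $n$,

$$u+d_n\in\Lambda\quad\text{and}\quad J(u,u+d_n)>c\qquad\text{for every }u\in U\cap\Lambda .$$

Sum Lemma 1 over the $u\in U\cap\Lambda$ with $nu$ integer. The translates $u+d_n$ are distinct points of $\Lambda$, so

$$P(V^n\in U\cap\Lambda)\le e^{-cn}\sum_u P(V^n=u+d_n)\le e^{-cn}\,P(V^n\in\Lambda).\qquad ■$$

Compactness now gives the theorem.

**Theorem (Weak Law):** Let $p\in S$, let $\Lambda$ be a convex subset of $S$ containing a rational point, and let $\nu^*\in\Lambda$ minimize $I(\cdot,p)$ over $\Lambda$. Let $n$ run through the sample sizes with $P(V^n\in\Lambda)>0$. Then

$$\lim_{n\to\infty}P\big(|V^n_i-\nu^*_i|\ge\varepsilon\ \big|\ V^n\in\Lambda\big)=0\qquad\text{for all }\varepsilon>0\text{ and }i=0,\dots,m$$

if and only if $\nu^*$ lies in the affine hull $A$ of the rational points of $\Lambda$. In that case the convergence is exponentially fast.

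**Proof:** Suppose $\nu^*\in A$. Replacing $\Lambda$ by $\Lambda\cap A$ changes neither $A$, nor $\nu^*$, nor the event $V^n\in\Lambda$, so we may assume $\Lambda\subseteq A$. The points $v$ in the closure of $\Lambda$ with $|v_i-\nu_i^*|\ge\varepsilon$ form a compact set. Finitely many of the neighborhoods of Lemma 2 cover it, and each has exponentially small conditional probability.

If $\nu^*\notin A$, let $\varepsilon>0$ be its distance from $A$ in the maximum norm. Since $V^n\in\Lambda$ implies $V^n\in A$, the $m+1$ conditional probabilities sum to at least $1$, and cannot all tend to $0$. ■

The second case does occur, even when $\Lambda$ is compact, $p\notin\Lambda$, and $P(V^n\in\Lambda)>0$ for all large $n$. Take $m=3$, $\gamma=(1,\,-1-\sqrt2,\,\sqrt2,\,0)$, and

$$\Lambda=\{q\in S:\ \gamma\cdot q=0,\ \ q_i\ge\tfrac1{10}\text{ for all }i\}.$$

As $\gamma\cdot q=(q_0-q_1)+\sqrt2\,(q_2-q_1)$, every rational point of $\Lambda$ has $q_0=q_1=q_2$. For each $n\ge4$, the set $\Lambda$ contains $(k,k,k,n-3k)/n$ with $k=\lfloor n/4\rfloor$. It also contains

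$$\nu=\tfrac14(1,1,1,1)+\tfrac1{10}\big(\sqrt2,\ 0,\ -1,\ 1-\sqrt2\big).$$

Put $p_i=\nu_ie^{\gamma_i}/Z$, with $Z$ the normalizing constant. On $\Lambda$ we have $I(q,p)=I(q,\nu)+\ln Z$, so $\nu^*=\nu$. Also $p\notin\Lambda$, since otherwise the minimizer would be $p\neq\nu$. Now $\nu^*_1-\nu^*_2=\frac1{10}$, while $V^n_1=V^n_2$ whenever $V^n\in\Lambda$. The weak law therefore fails for $\varepsilon=\frac1{20}$.

The proof above uses only a part of what the shortest proof by types uses. Both need the factorial inequality of Lemma 1, strict convexity, compactness, and a rounding to the lattice. The proof by types goes on to count the possible values of $V^n$, to bound their probabilities above and below in terms of $I$, and to match the resulting exponents for numerator and denominator. Here those steps are replaced by the fact that a translation is one-to-one. Moreover, we round a displacement and never have to produce a lattice point near $\nu^*$, so sets without interior and sets that miss the lattice for some $n$ need no separate argument. The translation does not yield the exponential rate of $P(V^n\in\Lambda)$, which is the subject of Sanov's theorem and is not part of the weak law.

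## References

Balsubramani, A., "An information identity reveals the geometry of deviation events", arXiv:2609.38159, 2026.

Bernoulli, J., *Ars Conjectandi*, Part IV, Basel, 1713.

Brown, D. E. and R. L. Smith, "A weak law of large numbers for rare events", Technical Report 86-4, Department of Industrial and Operations Engineering, The University of Michigan, 1986.

Cover, T. M. and J. A. Thomas, *Elements of Information Theory*, Second edition, Wiley, Hoboken, 2006.

Csiszár, I., "Sanov property, generalized I-projection and a conditional limit theorem", *Annals of Probability*, Vol. 12, pp. 768-793, 1984.

Dembo, A. and O. Zeitouni, *Large Deviations Techniques and Applications*, Second edition, Springer, New York, 1998.

Grendár, M., "Conditional equi-concentration of types", arXiv:math/0407102, 2004.

Grünwald, P., "Entropy concentration and the empirical coding game", *Statistica Neerlandica*, Vol. 62, pp. 374-392, 2008.

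Jaynes, E. T., "Prior probabilities", *IEEE Transactions on Systems Science and Cybernetics*, SSC-4, pp. 227-241, 1968.

Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

Sanov, I. N., "On the probability of large deviations of random variables", *Selected Translations in Mathematical Statistics and Probability*, Vol. 1, pp. 213-244, 1961.

Vasicek, O. A., "A conditional law of large numbers", *Annals of Probability*, Vol. 8, pp. 142-147, 1980.
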